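\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\op}{\mathrm{op}}

\title{\bf\Large Minimum time versus number of controls on $SU(n)$ and near optimality of the $K$-$P$ system $SU(n)/S(U(n-1)\times U(1))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast an $n$-level quantum system can reach every element of $SU(n)$ when it has $m$ orthonormal control Hamiltonians, the control has Euclidean norm at most one, and the system itself may be chosen freely. We prove a lower bound which holds for every drift and every choice of couplings, and we match it up to absolute constants, for large $n$, in three settings. With an unrestricted drift, the best possible time has order $n^{3/2}m^{-1/2}$. Without drift it has the same order for $m\ge n$, but it has order $n^{7/4}m^{-3/4}$ for $n^{1/3}\le m\le n$. For energy level diagrams with at most $3n$ transitions, at most $d$ of which meet at any level, it has order $n^{5/4}d^{-1/4}$ for $n^{1/3}\le d<n$. The $K$-$P$ system studied by Albertini, D'Alessandro and Sheller, in which one level is coupled to all the others, lies where the driftless exponent changes. For large $n$, no system with the same number of controls improves its worst case time by a factor of six.
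\end{abstract}

\section{Introduction}

The propagator of a closed $n$-level quantum system driven by $m$ fields obeys
\begin{equation}\label{sys}
\dot X=AX+\sum_{j=1}^m u_jB_jX,\qquad X(0)=\one,\qquad \sum_{j=1}^m u_j^2\le 1 .
\end{equation}
The {\it drift} $A$ and the {\it couplings} $B_j$ belong to $\mathfrak{su}(n)$, and the controls $u_j$ are measurable. As in \cite{ADS}, the $B_j$ are orthonormal for the inner product $\Tr(YZ^\dagger)$. The constraint therefore bounds the Hilbert--Schmidt norm of the control Hamiltonian, and different systems can be compared on equal terms. Any other bound on the control is reduced to this one by rescaling the time and the drift. For a system $\Sigma$ of the form (\ref{sys}), let $T(\Sigma)$ be the {\it worst case minimum time}, the supremum over $G\in SU(n)$ of the minimum time needed to reach $G$.

An important class of systems comes from {\it energy level diagrams}, that is, graphs on the levels $e_1,\dots,e_n$. Here $A$ is diagonal, and each edge or {\it transition} $\{k,l\}$ contributes the two couplings $(e_ke_l^\dagger-e_le_k^\dagger)/\sqrt2$ and $i(e_ke_l^\dagger+e_le_k^\dagger)/\sqrt2$. We call a drift {\it removable} if $\mathrm{ad}_A$ preserves the span of the couplings, since it then disappears in the interaction picture. This is the case for every diagram, and of course for $A=0$.

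In \cite{ADS}, Albertini, D'Alessandro and Sheller studied the diagram in which one level, the {\it hub}, is joined to all the others. We call it the {\it star}. It has $m=2(n-1)$ controls, and it defines a $K$-$P$ problem in the sense of \cite{BCG}, \cite{Jur}, with symmetric space $SU(n)/S(U(n-1)\times U(1))$. Those authors reduced the problem by symmetry for all $n$ and computed minimum times for a family of targets when $n=3$. In their conclusions they singled out the star as especially favorable for computing optimal trajectories, and they observed that its minimum times are lower bounds for systems with fewer controls. One may then ask whether the star is also favorable for speed, and how the time really depends on the number of controls.

\medskip
\noindent{\bf Problem.} {\it Determine the order of magnitude of the infimum of $T(\Sigma)$ over
\begin{itemize}
\item all systems with $m$ controls, denoted by $T_{\rm all}(n,m)$;
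\item all systems with $m$ controls and removable drift, denoted by $T_0(n,m)$;
\item all diagrams with at most $3n$ transitions and maximum degree at most $d$, denoted by $T_{\rm diag}(n,d)$.
\end{itemize}}

Bounds on the control time of a given system were obtained in \cite{AC}, \cite{ARBR}, \cite{CM}, \cite{JLB}, mostly for unbounded controls, where the drift sets the time scale. The dependence of such bounds on the dimension and the number of controls was examined in \cite{LARR}. Lloyd and Montangero \cite{LM} bounded the time by counting the information in a pulse of prescribed bandwidth and precision. No such restriction is present in (\ref{sys}). Closest to our lower bound are the estimates in Nielsen's complexity geometry \cite{NDGD}, \cite{Brown}, \cite{Fang}, \cite{LZ}, which concern driftless systems whose couplings are tensor products of Pauli matrices. For $m$ arbitrary couplings of this kind, Brown's volume comparison \cite[Section 2.3]{Brown} gives the lower bound $nm^{-1/4}$ in our normalization, up to subpolynomial factors. Theorem \ref{lower} below gives the order $n^2m^{-3/4}$ in that case. We know of no earlier work that determines the orders in the Problem.

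The aim of this paper is to solve the Problem for large $n$, under the restrictions $m\ge n^{1/3}$ in the second case and $d\ge n^{1/3}$ in the third. The answers (Theorem \ref{main}) are
\[
T_{\rm all}\asymp \frac{n^{3/2}}{m^{1/2}},\qquad
T_0\asymp\max\Big\{\frac{n^{3/2}}{m^{1/2}},\frac{n^{7/4}}{m^{3/4}}\Big\},\qquad
T_{\rm diag}\asymp\frac{n^{5/4}}{d^{1/4}} .
\]
In section \ref{sec:lower} we prove a single inequality which contains all three lower bounds. It holds for all but an exponentially small fraction of the targets, even if they only have to be approximated with a fixed small fidelity. In section \ref{sec:star} we estimate minimum times for the star, using the geodesics of \cite{ADS}, and compare it with all other systems. In section \ref{sec:upper} we construct systems which attain the lower bound, mainly by assembling small stars. Section \ref{sec:concl} contains an example and a discussion. An averaging argument is deferred to the Appendix.

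We write $\|\cdot\|$, $\|\cdot\|_{\op}$ and $\|\cdot\|_1$ for the Hilbert--Schmidt, operator and trace norms, and $\mu$ for the Haar probability on $SU(n)$. For a subspace $E\subseteq\mathbb C^n$, $SU(E)$ is the subgroup of $SU(n)$ which fixes $E^\perp$ pointwise. The letter $C$ denotes absolute constants, and $f\asymp g$ means $g/C\le f\le Cg$.

\section{A lower bound for arbitrary drift and couplings}\label{sec:lower}

Let $\mathcal V$ be the real span of the $B_j$ and $\Pi$ the orthogonal projection onto $\mathcal V$. Define
\begin{equation}\label{param}
\Delta:=\Big\|\sum_jB_j^\dagger B_j\Big\|_{\op},\qquad
\Omega:=\sum_j\big\|(1-\Pi)[A,B_j]\big\|^2,\qquad
\kappa:=\min\{n,\Delta+\Omega\}.
\end{equation}
These numbers do not depend on the orthonormal basis of $\mathcal V$. The drift is removable exactly when $\Omega=0$. For a diagram, $\sum_jB_j^\dagger B_j$ is the diagonal matrix of the degrees, so $\Delta$ is the maximum degree. In general this matrix has trace $m$, and it is dominated by the same sum over an orthonormal basis of $\mathfrak u(n)$, which is $n\one$. Hence
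\begin{equation}\label{Delta}
m/n\le\Delta\le\min\{m,n\}.
\end{equation}

We first pass to the interaction picture. The map $J:=\Pi\,\mathrm{ad}_A|_{\mathcal V}$ is skew-symmetric, so the matrices $F_j(t):=e^{-At}(e^{tJ}B_j)e^{At}$ are orthonormal for each $t$. Their derivatives are $e^{-At}\big((J-\mathrm{ad}_A)e^{tJ}B_j\big)e^{At}$. Therefore
\[
\Big\|\sum_jF_j(t)^\dagger F_j(t)\Big\|_{\op}=\Delta,\qquad \sum_j\|\dot F_j(t)\|^2=\Omega .
\]
Write $F(t,v):=\sum_jv_jF_j(t)$. After a time dependent orthogonal change of the control, $U:=e^{-At}X$ satisfies
\begin{equation}\label{inter}
\dot U=F(t,v(t))\,U,\qquad U(0)=\one,\qquad |v(t)|\le1 .
\end{equation}
Let $\mathcal U(T)$ be the set reachable by (\ref{inter}) at time $T$. It increases with $T$, because $v=0$ is allowed. For $0<\varepsilon\le1$, let $\mathcal G_\varepsilon(T)$ be the set of $G\in SU(n)$ such that $|\Tr(G^\dagger X)|\ge\varepsilon n$ for some $X$ reachable by (\ref{sys}) in time at most $T$. This is the set whose measure we want to bound.

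\subsection{Describing the reachable set with little information}

We describe a reachable point by a noisy version of its control, and we only ask the description to be accurate on average. The use of Gaussian shifts to bound metric entropy is taken from Kuelbs and Li \cite{KL}. The observation that randomization makes gate errors contribute quadratically is due to Campbell \cite{Cam} and Hastings \cite{Has}.

\begin{definition}
A set $\mathcal U\subseteq U(n)$ {\it has an $(h,\eta)$-code} if there is a $U(n)$-valued random variable $\hat U$, on a probability space with measure $\PP$, with the following property. For each $U\in\mathcal U$ there is a probability $\QQ\ll\PP$ such that
\[
\EE_\QQ\log\frac{d\QQ}{d\PP}\le h,\qquad \|\EE_\QQ\hat U-U\|_1\le\eta .
\]
\end{definition}

Codes can be combined in three ways.
\begin{enumerate}
\item[(i)] A union of $r$ sets with $(h,\eta)$-codes has an $(h+\log r,\eta)$-code. Take the disjoint union of the probability spaces with equal weights.
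\item[(ii)] If $\mathcal U_1$ and $\mathcal U_2$ have $(h_1,\eta_1)$- and $(h_2,\eta_2)$-codes, then $\mathcal U_2\mathcal U_1$ has an $(h_1+h_2,\eta_1+\eta_2)$-code. Take product measures and use $\|\EE_\QQ\hat U\|_{\op}\le1$.
\item[(iii)] If $\mathcal U$ has an $(h,\eta)$-code, any set contained in its closed $\eta'$-neighborhood in trace norm has an $(h,\eta+\eta')$-code.
\end{enumerate}

\begin{lemma}\label{count}
If $\mathcal U(T)$ has an $(h,\delta n)$-code and $0<\delta<\varepsilon\le 1$, then
\[
\mu(\mathcal G_\varepsilon(T))\le\exp\big(h-(\varepsilon-\delta)^2n^2+Cn\log n\big).
\]
\end{lemma}

\begin{proof}
For fixed $W\in U(n)$, the law of $|\Tr(G^\dagger W)|$ under $\mu$ is that of the modulus of the trace of a Haar element of $U(n)$. Its moment of order $2k$ is the dimension of the commutant of the $k$-th tensor power of $U(n)$. By Schur--Weyl duality this commutant is spanned by the $k!$ permutations of the factors. With $\theta:=1-n^{-2}$ we obtain
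\begin{equation}\label{moment}
\int \exp\big(\theta|\Tr(G^\dagger W)|^2\big)\,d\mu(G)\le\sum_{k\ge0}\theta^k=n^2 .
\end{equation}
The matrices $e^{At}$ are diagonal in a fixed basis. So there is a set $\mathcal D$ of $(4n)^n$ unitary matrices which approximates each of them within $1/n$ in operator norm. Put
\[
\Psi(G):=\sum_{\Lambda\in\mathcal D}\EE_\PP\exp\big(\theta|\Tr(G^\dagger\Lambda\hat U)|^2\big).
\]
By (\ref{moment}), $\int\Psi\,d\mu\le n^2(4n)^n$.

Let $G\in\mathcal G_\varepsilon(T)$. There are $\Lambda\in\mathcal D$ and $U\in\mathcal U(T)$ with $|\Tr(G^\dagger\Lambda U)|\ge\varepsilon n-1$. For the measure $\QQ$ associated with $U$ we have $|\EE_\QQ\Tr(G^\dagger\Lambda\hat U)|\ge(\varepsilon-\delta)n-1$, and hence
\[
\EE_\QQ|\Tr(G^\dagger\Lambda\hat U)|^2\ge(\varepsilon-\delta)^2n^2-2n .
\]
Jensen's inequality gives $\EE_\PP e^f\ge\exp(\EE_\QQ f-h)$ for bounded $f$. Thus $\Psi(G)\ge\exp((\varepsilon-\delta)^2n^2-2n-1-h)$, and Markov's inequality completes the proof.
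\end{proof}

The next lemma supplies two codes. In the second one the integral of the control is known in advance, and this removes the leading error.

\begin{lemma}\label{segment}
Let $F_1,\dots,F_m:[0,1]\to\mathfrak{su}(n)$ be Lipschitz and orthonormal at each time, with $\|\sum_jF_j^\dagger F_j\|_{\op}\le\Delta$. Let $U_v$ solve $\dot U_v=F(t,v(t))U_v$, $U_v(0)=\one$, and let $\ell>0$.
\begin{enumerate}
\item[(a)] For every $\eta>0$, the set $\{U_v(1):|v|\le\ell\}$ has an $(m\ell^2/(4\eta),\,\eta)$-code.
\item[(b)] Assume $\sum_j\|\dot F_j\|^2\le\ell^2\Omega$ almost everywhere and $\ell^2\Delta\le m$. For each $z\in\mathbb R^m$, the set $\{U_v(1):|v|\le\ell,\ \int_0^1v\,dt=z\}$ has an $(m/2,\ 10\,\ell^4(\Delta+\Omega)/m)$-code.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma>0$, let $\QQ_v$ be the law of the path $y(t)=\int_0^tv\,ds+\sigma w(t)$, $0\le t\le1$, where $w$ is a standard Brownian motion in $\mathbb R^m$. By the Cameron--Martin theorem these laws are equivalent, and
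\begin{equation}\label{CMf}
\log\frac{d\QQ_v}{d\QQ_{v'}}=\frac1{\sigma^2}\int_0^1(v-v')\cdot(dy-v'dt)-\frac{\|v-v'\|_{L^2}^2}{2\sigma^2}.
\end{equation}
The mean of (\ref{CMf}) under $\QQ_v$ is $\|v-v'\|^2_{L^2}/(2\sigma^2)$. By equivalence, the solution of a linear stochastic equation driven by $y$ is the same function of $y$ under all these laws.

(a) Take $\PP=\QQ_0$ and $\hat U=Y(1)$, where $Y$ is the unitary solution of the Stratonovich equation $dY=\sum_jF_jY\circ dy_j$, $Y(0)=\one$. The mean $M=\EE_{\QQ_v}Y$ satisfies $\|M\|_{\op}\le1$ and
\[
\dot M=F(t,v)M-\frac{\sigma^2}2\Big(\sum_jF_j^\dagger F_j\Big)M .
\]
Variation of constants gives $\|M(1)-U_v(1)\|_1\le\sigma^2m/2$. Choose $\sigma^2=2\eta/m$.

(b) Take $\sigma^2=\ell^2/m$ and $\PP=\QQ_z$, where $z$ is regarded as a constant control. The relative entropy of $\QQ_v$ is $\|v-z\|_{L^2}^2/(2\sigma^2)\le m/2$. This time let $Y$ solve the {\it It\^o} equation $dY=\sum_jF_jY\,dy_j$, $Y(0)=\one$. Let $\beta(t):=y(t)-ty(1)$ be the bridge of $y$ and put
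\[
\bar Y:=\EE_\PP[\,Y(1)\mid\beta\,].
\]
We define $\hat U$ as the unitary factor in a measurably chosen polar decomposition of $\bar Y$. As a function of $y$, it does not depend on $v$.

Since $v-z$ has integral zero, (\ref{CMf}) shows that $d\QQ_v/d\PP$ is a function of $\beta$. Therefore $\bar Y$ is also the conditional expectation of $Y(1)$ under $\QQ_v$. From now on we work under $\QQ_v$, where conditioning on $\beta$ is the same as conditioning on the bridge of $w$.

Put $\tilde F_j:=U_v^\dagger F_jU_v$. The process $\tilde Y:=U_v^\dagger Y$ solves $d\tilde Y=\sigma\sum_j\tilde F_j\tilde Y\,dw_j$, so that
\[
\tilde Y(1)=\one+\sigma\sum_j\int_0^1\tilde F_j\,dw_j+R,
\]
where $R$ is the sum of the iterated It\^o integrals of order at least two. For any matrix $M$ we have $\sum_j\|\tilde F_jM\|^2\le\Delta\|M\|^2$, while $\sum_j\|\tilde F_j\|^2=m$. The It\^o isometry and $\sigma^2\Delta\le1$ give
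\begin{equation}\label{rest}
\EE\|R\|^2\le\sum_{k\ge2}\frac{\sigma^{2k}m\Delta^{k-1}}{k!}\le(e-2)\,\sigma^4m\Delta .
\end{equation}
The bridge of $w$ is independent of $w(1)$. Conditioning on it therefore replaces $\tilde F_j$, in the term of order one, by $\tilde F_j-\int_0^1\tilde F_j\,dt$. With $H:=F(t,v)$, the derivative of $\tilde F_j$ is $U_v^\dagger(\dot F_j+[F_j,H])U_v$, and $\sum_j\|[F_j,H]\|^2\le4\Delta\|H\|^2\le4\Delta\ell^2$. By the Poincar\'e inequality on $[0,1]$,
\begin{equation}\label{first}
\sum_j\int_0^1\Big\|\tilde F_j-\int_0^1\tilde F_j\Big\|^2dt\le\frac{\ell^2(\sqrt\Omega+2\sqrt\Delta)^2}{\pi^2}\le\frac{5\ell^2(\Delta+\Omega)}{\pi^2}.
\end{equation}
Conditioning does not increase the second moment of $R$. By (\ref{rest}) and (\ref{first}), the matrix $Z:=U_v(1)^\dagger\bar Y-\one$ satisfies
\begin{equation}\label{variance}
\EE Z=0,\qquad \EE\|Z\|^2\le2\Big(\frac5{\pi^2}+e-2\Big)\frac{\ell^4(\Delta+\Omega)}m\le\frac{5\,\ell^4(\Delta+\Omega)}{2m}.
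\end{equation}

It remains to pass to the polar factor. We have $\one+Z=WP$ with $W:=U_v(1)^\dagger\hat U$ unitary and $P\ge0$. From $\operatorname{Re}\Tr(WP)\le\Tr P$ we get $\|P-\one\|\le\|Z\|$, and then $\|W-\one\|\le2\|Z\|$. Let $\sk$ denote the skew-Hermitian part. We have $Z=(W-\one)+(P-\one)+(W-\one)(P-\one)$, and the Hermitian part of $W-\one$ is $-\frac12(W-\one)^\dagger(W-\one)$. Hence
\[
W-\one-\sk Z=-\tfrac12(W-\one)^\dagger(W-\one)-\sk\big((W-\one)(P-\one)\big).
\]
The right hand side has trace norm at most $4\|Z\|^2$. Taking means gives $\|\EE\hat U-U_v(1)\|_1\le4\,\EE\|Z\|^2$, and (\ref{variance}) proves (b).
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{lower}
Consider any system $\Sigma$ of the form (\ref{sys}), with $n\ge2$, and let $0<\varepsilon\le1$. Then
\begin{equation}\label{lb}
T\le\frac{\varepsilon^3}{400}\,\frac{n^{7/4}}{m^{1/2}\kappa^{1/4}}
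\quad\Longrightarrow\quad
\mu(\mathcal G_\varepsilon(T))\le\exp\Big(-\frac{\varepsilon^2n^2}8+Cn\log n\Big).
\end{equation}
For $n$ larger than an absolute constant,
\begin{equation}\label{lb2}
T(\Sigma)\ge\frac1{400}\,\frac{n^{7/4}}{m^{1/2}\kappa^{1/4}}
\qquad\text{and}\qquad
T(\Sigma)^2\ge\Big(\frac{16}{27}-\frac{C\log n}n\Big)\frac{n^3}m .
\end{equation}
\end{theorem}

\begin{proof}
Rescale $[0,T]$ to $[0,1]$ and apply Lemma \ref{segment}(a) with $\ell=T$. For every $\delta>0$ this shows that
\begin{equation}\label{codeA}
\mathcal U(T)\text{ has an }\big(mT^2/(4\delta n),\ \delta n\big)\text{-code}.
\end{equation}
If $T>T(\Sigma)$, then $\mathcal G_1(T)=SU(n)$. Lemma \ref{count} with $\delta=1/3$ gives $3mT^2/(4n)\ge4n^2/9-Cn\log n$, which is the second inequality in (\ref{lb2}). The first one follows from (\ref{lb}) with $\varepsilon=1$.

To prove (\ref{lb}), put $\rho:=\varepsilon^2/40$. We may assume
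\[
T=\frac{\varepsilon\rho}{10}\,n^{7/4}m^{-1/2}\kappa^{-1/4}.
\]
By Lemma \ref{count} it suffices to find an $(\varepsilon^2n^2/8,\ \varepsilon n/2)$-code for $\mathcal U(T)$.

\smallskip\noindent{\bf Case $\kappa\ge\rho n$.} Use (\ref{codeA}) with $\delta=\varepsilon/2$. The first parameter is at most $\varepsilon\rho^{3/2}n^2/200\le\varepsilon^2n^2/8$.

\smallskip\noindent{\bf Case $\kappa<\rho n$.} Now $\kappa=\Delta+\Omega$, and $m\le n\kappa<\rho n^2$ by (\ref{Delta}). Put $N:=\lceil\rho n^2/m\rceil$, $\tau:=T/N$ and $t_k:=k\tau$. Then
\begin{equation}\label{tau}
\rho n^2\le Nm\le2\rho n^2,\qquad \tau\le\frac\varepsilon{10}\,\frac{m^{1/2}}{(n\kappa)^{1/4}}\le\frac{\varepsilon\sqrt n}{10}.
\end{equation}
Fix a $\tau$-net $\mathcal N$ of the ball of radius $2\tau$ in $\mathbb R^m$, with at most $5^m$ points.

We insert detours in the trajectory so that the integral of the control over each piece belongs to $\mathcal N$. The rounding error is carried forward, as in sigma-delta quantization \cite{DD}. Given a control $v$, let $U_k$ be its propagator on $[t_{k-1},t_k]$ and $a_k$ its integral there, so that $|a_k|\le\tau$. Starting from $\xi_0=0$, choose $z_k\in\mathcal N$ successively so that
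\[
\xi_k:=z_k-(a_k-\xi_{k-1})\quad\text{satisfies}\quad|\xi_k|\le\tau .
\]
Define $V_k:=e^{F(t_k,\xi_k)}\,U_k\,e^{-F(t_{k-1},\xi_{k-1})}$. The product telescopes to $V_N\cdots V_1=e^{F(T,\xi_N)}U(T)$. Its distance from $U(T)$ in trace norm is at most
\begin{equation}\label{last}
\|F(T,\xi_N)\|_1\le\sqrt n\,\tau\le\varepsilon n/10 .
\end{equation}

Each $V_k$ is an endpoint of a system on $[0,1]$ as in Lemma \ref{segment}(b). On the first and last thirds of the interval, the couplings are frozen at $F_j(t_{k-1})$ and $F_j(t_k)$, and the controls are $-3\xi_{k-1}$ and $3\xi_k$. On the middle third, the couplings run through $F_j(t)$, $t_{k-1}\le t\le t_k$, and the control is $3\tau v(t)$. The couplings depend only on $k$. The control has integral $z_k$ and is bounded by $\ell:=3\tau$. The hypothesis on $\dot F_j$ holds, and so does $\ell^2\Delta\le m$, by (\ref{tau}) and $\Delta\le(n\kappa)^{1/2}$.

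By Lemma \ref{segment}(b) and rules (i) and (ii), the set of all the products $V_N\cdots V_1$ has an $(h,\eta)$-code with
\[
h=Nm\big(\tfrac12+\log5\big)\le5\rho n^2=\frac{\varepsilon^2n^2}8,
\qquad
\eta=\frac{810\,T^4\kappa}{mN^3}\le810\Big(\frac\varepsilon{10}\Big)^4\rho\,n\le\frac{\varepsilon n}{10}.
\]
Rule (iii) and (\ref{last}) give the required code for $\mathcal U(T)$.
\end{proof}

\section{The $K$-$P$ system compared with all other systems}\label{sec:star}

For a driftless system, let $L(G)$ be the minimum time needed to reach $G$. It is the sub-Riemannian distance from $\one$ to $G$, so $L(G_1G_2)\le L(G_1)+L(G_2)$ and $L(G^{-1})=L(G)$. A {\it star on $E$}, where $E$ is spanned by some of the levels, consists of the transitions from one level of $E$ to all its other levels. We denote the span of its couplings by $\mathcal P$.

We need an estimate for the star which is uniform in the dimension. For fixed dimension, the asymptotics of $L$ near the identity are studied in \cite{BHY}.

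\begin{proposition}\label{star}
For a star on a space $E$ of dimension $k\ge2$ and every $G\in SU(E)$,
\[
L(G)\le\pi(k+1)\qquad\text{and}\qquad L(G)\le12\,k^{3/4}\|G-\one\|^{1/2}.
\]
\end{proposition}

\begin{proof}
We work in $E$, with hub $e_1$. Suppose first that $G=\diag(g,G')$ with $G'\in U(k-1)$. As in \cite{ADS}, we use a $K$-$P$ geodesic whose second exponential factor is scalar at the final time.

Let $e^{i\theta_a}$ be the eigenvalues of $G'$, with $0\le\theta_1\le\dots\le\theta_{k-1}<2\pi$. Write $G'=e^{iM}$, where $M$ is Hermitian with eigenvalues $2\pi(a-1)+\theta_a$. These numbers weakly interlace $0,2\pi,\dots,2\pi(k-1)$. By the converse of Cauchy's interlacing theorem \cite[Section 4.3]{HJ}, $M$ is the lower right block of a Hermitian $k\times k$ matrix $H$ with the latter spectrum. Split $H=H_K+H_P$ into its block diagonal and off-diagonal parts. The curve $U(t)=e^{itH_K}e^{-itH}$ satisfies
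\[
\dot UU^{-1}=-ie^{itH_K}H_Pe^{-itH_K}\in\mathcal P .
\]
Since $e^{-iH}=\one$, the matrix $U(1)$ is block diagonal with lower block $G'$. It has determinant one, so $U(1)=G$ and $L(G)\le\|H_P\|$.

Put $\phi_a:=2\pi-\theta_a$. Comparing traces gives $H_{11}=\sum_a\phi_a$. Hence
\begin{equation}\label{length}
\|H_P\|^2=\|H\|^2-\|M\|^2-H_{11}^2=\sum_b\phi_b(4\pi b-\phi_b)-\Big(\sum_b\phi_b\Big)^2=2\sum_{a\le b}\theta_a(2\pi-\theta_b).
\end{equation}
For $a\le b$ we have $\theta_a(2\pi-\theta_b)\le\theta_a(2\pi-\theta_a)\le\pi^2\min\{1,|e^{i\theta_a}-1|\}$. For block diagonal $G$ this yields
\begin{equation}\label{blockbound}
L(G)^2\le\pi^2k(k-1),\qquad L(G)^2\le2\pi^2k\|G-\one\|_1\le2\pi^2k^{3/2}\|G-\one\| .
\end{equation}

For general $G$, write $Ge_1=e^{i\varphi}(\cos\alpha\,e_1+\sin\alpha\,x)$, where $x\perp e_1$ is a unit vector and $0\le\alpha\le\pi/2$. Let $P:=\alpha(xe_1^\dagger-e_1x^\dagger)\in\mathcal P$. Then $e^{-P}G$ is block diagonal, and
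\[
L(e^P)\le\|P\|=\sqrt2\,\alpha\le\frac\pi{\sqrt2}\sin\alpha\le\frac\pi{\sqrt2}\min\{1,\|G-\one\|\}.
\]
In particular $\|e^{-P}G-\one\|\le4\|G-\one\|$. Both claims follow by applying (\ref{blockbound}) to $e^{-P}G$.
\end{proof}

With a diagonal drift, the set reachable by the star at time $t$ is $e^{At}$ times the driftless one. So the star $\Sigma_\star$ on all $n$ levels has $T(\Sigma_\star)\le\pi(n+1)$ for every diagonal drift. The order $n$ was already known from the synthesis by Householder reflections in \cite{IKV}. Theorem \ref{lower} limits what any other system can gain.

\begin{corollary}\label{six}
Let $n$ be larger than an absolute constant.
\begin{enumerate}
\item[(a)] Every system $\Sigma$ with at most $2(n-1)$ controls, whatever its drift and couplings, has $T(\Sigma)>T(\Sigma_\star)/6$.
\item[(b)] Suppose a system with removable drift has at most $\lambda n$ controls and $T(\Sigma)\le\lambda n$. Then $\Delta\ge n/(400^4\lambda^6)$. In particular, a diagram with these properties has a level coupled to at least $n/(400^4\lambda^6)$ other levels.
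\end{enumerate}
\end{corollary}

\begin{proof}
The second inequality in (\ref{lb2}) gives $T(\Sigma)\ge(\sqrt{8/27}-o(1))n$, and $\pi\sqrt{27/8}<5.8$. This proves (a). Part (b) follows from the first inequality in (\ref{lb2}) with $\kappa=\Delta$.
\end{proof}

\section{Systems which attain the lower bound}\label{sec:upper}

\subsection{Factorization into small block rotations}

Fix an integer $D\le n/2$. Divide the levels into blocks,
\[
\mathbb C^n=E_0\oplus E_1\oplus\dots\oplus E_q,\qquad \dim E_1=\dots=\dim E_q=D,\qquad \dim E_0<D,
\]
and put $E:=E_1\oplus\dots\oplus E_q$. Throughout this section $R$ is a Haar random element of $SU(E)$. The first lemma shows that it is enough to reach $R$ quickly on average.

\begin{lemma}\label{average}
If a driftless system $\Sigma$ contains a star on $E_0\oplus E_1\oplus E_2$, then $T(\Sigma)\le4\,\EE L(R)+CD$.
\end{lemma}

\begin{proof}
For $G\in SU(E)$ we have $L(G)\le\EE L(GR)+\EE L(R^{-1})=2\,\EE L(R)$. Now let $G\in SU(n)$. The projection of $GE_0$ onto $E$ has dimension less than $D$, so some $G_1\in SU(E)$ moves it into $E_1$. Then $G_1GE_0\subseteq E_0\oplus E_1$, and there is $G_2\in SU(E_0\oplus E_1)$ such that $G_2G_1G$ fixes $E_0$ pointwise. Thus $G$ is a product of $G_2^{-1}$ and two elements of $SU(E)$. By Proposition \ref{star}, $L(G_2)\le CD$.
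\end{proof}

Next we eliminate the off-diagonal blocks of $R$ one at a time. For $D=1$ this is the triangular scheme of \cite{Reck}, whose angles for a Haar matrix are described in \cite{RCOL}.

\begin{lemma}\label{givens}
There are matrices $G_{ab}\in SU(E_a\oplus E_b)$, $1\le a<b\le q$, depending measurably on $R$, with the following properties. Multiplying $R$ on the left by the $G_{ab}$, successively in lexicographic order, produces a block diagonal matrix. Moreover
\[
\EE\|G_{ab}-\one\|^2\le\frac{4D}{b-a+1}.
\]
\end{lemma}

\begin{proof}
We use induction on $q$, assuming only that $R$ is a random unitary matrix on $E$ whose law is invariant under right multiplication by $SU(E)$. For $q=1$ there is nothing to prove. For $q\ge2$, the first block column $(V_1;\dots;V_q)$ of $R$ is a uniformly distributed orthonormal $D$-frame. Its blocks are exchangeable and almost surely invertible. Put $\Gamma_b:=\sum_{c\le b}V_c^\dagger V_c$.

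Suppose that $G_{12},\dots,G_{1,b-1}$ have turned this column into $(W;0;\dots;0;V_b;\dots;V_q)$. Then $W^\dagger W=\Gamma_{b-1}$. The range of $(W;V_b)$ in $E_1\oplus E_b$ is the graph of $V_bW^{-1}$. By the singular value decomposition, it has a basis $\cos\alpha_k\,x_k+\sin\alpha_k\,y_k$, where $0\le\alpha_k<\pi/2$ and $(x_k)$, $(y_k)$ are orthonormal bases of $E_1$, $E_b$. Let $G_{1b}$ rotate each plane $(x_k,y_k)$ by the angle $-\alpha_k$. It annihilates block $b$ of the column, and
\[
\|G_{1b}-\one\|^2=4\sum_k(1-\cos\alpha_k)\le4\sum_k\sin^2\alpha_k=4\Tr(V_b\Gamma_b^{-1}V_b^\dagger).
\]
The $b$ numbers $\Tr(V_c\Gamma_b^{-1}V_c^\dagger)$, $c\le b$, have the same law and sum to $D$. Hence $\EE\|G_{1b}-\one\|^2\le4D/b$.

After step $b=q$ the matrix has the form $\diag(W',R')$. Multiplying $R$ on the right by $G\in SU(E_2\oplus\dots\oplus E_q)$ leaves the first block column unchanged and replaces $R'$ by $R'G$. So the induction hypothesis applies to $R'$.
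\end{proof}

For distinct $a,b\ge1$, let $\iota_{ab}$ send the $k$-th level of $E_a$ to the $k$-th level of $E_b$, for each $k$, and vanish on $E_a^\perp$. Put $Q_{ab}:=\iota_{ab}-\iota_{ab}^\dagger$. Then $\|Q_{ab}\|^2=2D$, and $e^{\pi Q_{ab}/2}\in SU(E_a\oplus E_b)$ exchanges the two blocks.

\subsection{Driftless systems with few controls}

We use one small star, together with a few controls which bring the other blocks to it.

\begin{proposition}\label{serial}
If $12\log_2n\le m\le n$, there is a driftless system with at most $m$ controls and
\[
T(\Sigma)\le C\big(n^{7/4}m^{-3/4}+n^2m^{-3/2}\big).
\]
\end{proposition}

\begin{proof}
Let $D=\lfloor m/12\rfloor$. Take a star on $E_0\oplus E_1\oplus E_2$ with its hub in $E_1$. It has fewer than $m/2$ controls. For $0\le k<r:=\lceil\log_2(q-1)\rceil$, add the coupling $S_k/\|S_k\|$, where
\[
S_k:=\sum_{2\le b<2+2^k,\ \ b+2^k\le q}Q_{b,\,b+2^k}.
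\]
The $S_k$ occupy different matrix entries from each other and from the star. So the couplings are orthonormal, and there are at most $m$ of them. The matrix $W_k:=e^{\pi S_k/2}$ fixes $E_1$ and exchanges all the pairs of blocks in the sum. It satisfies $L(W_k)\le\frac\pi2\|S_k\|\le C\sqrt{2^kD}$.

Call a product $G_q\cdots G_3G_2$, with $G_b\in SU(E_1\oplus E_b)$, a {\it sweep}. We claim that
\begin{equation}\label{sweep}
L(G_q\cdots G_2)\le Cq\sqrt D+CD^{3/4}\sum_b\|G_b-\one\|^{1/2}.
\end{equation}
Pad the sweep on the left with identity factors, up to length $2^r$. A sweep of length $2^{k+1}$ equals $W_kY'W_k^{-1}Y$, where $Y$ consists of its first $2^k$ factors and $Y'$ is the sweep of length $2^k$ with factors $W_k^{-1}G_{b+2^k}W_k$. Conjugation preserves the distance of each factor from $\one$. We iterate this down to sweeps of length one, which belong to $SU(E_1\oplus E_2)$ and are covered by Proposition \ref{star}. The matrices $W_k^{\pm1}$ are used $2^{r-k}$ times in all. Their total cost is at most $C\sum_k2^{r-k}\sqrt{2^kD}\le Cq\sqrt D$, which proves (\ref{sweep}).

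Now apply Lemma \ref{givens}. The product $G_{1q}\cdots G_{12}$ is a sweep. For $a\ge2$, the product $G_{aq}\cdots G_{a,a+1}$ becomes a sweep after conjugation by $e^{\pi Q_{1a}/2}$. The latter matrix is itself a sweep with one nontrivial factor, so it costs at most $C(q\sqrt D+D)$. The final block diagonal matrix has determinant one. It is also a sweep, since the determinant of its block on $E_b$ can be compensated on $E_1$, and it costs at most $CqD$. By Jensen's inequality, $\EE\|G_{ab}-\one\|^{1/2}\le C(D/(b-a))^{1/4}$. Altogether,
\[
\EE L(R)\le C\Big(q^2\sqrt D+qD+D\sum_{a<b}(b-a)^{-1/4}\Big)\le C\big(q^2\sqrt D+q^{7/4}D\big).
\]
Since $q\le n/D$ and $D\asymp m$, Lemma \ref{average} gives the result.
\end{proof}

\subsection{Energy level diagrams of small degree}

Here a chain of small stars works in parallel.

\begin{proposition}\label{parallel}
If $6\le d<n$, there is a diagram with at most $3n$ transitions, maximum degree at most $d$, and
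\[
T(\Sigma)\le C\big(n^{5/4}d^{-1/4}+n^{3/2}d^{-1}\big).
\]
\end{proposition}

\begin{proof}
Let $D=\lfloor d/3\rfloor$ and $A=0$. For $1\le c<q$, take a star on $E_c\oplus E_{c+1}$ with its hub in $E_c$, and join the $k$-th level of $E_c$ to the $k$-th level of $E_{c+1}$ for every $k$. Join the first hub to the levels of $E_0$ as well. There are at most $3D(q-1)+\dim E_0\le3n$ transitions. The hubs have degree at most $3D$, and the other levels have degree at most $4$.

Group the $G_{ab}$ of Lemma \ref{givens} into fewer than $2q$ {\it layers}, according to the value of $a+b$. Among the pairs containing a given index, the lexicographic order agrees with the order of increasing $a+b$. Rotations on disjoint pairs commute. Hence the layers may be applied in increasing order without changing the product.

We let the blocks move along the chain. After applying $G_{ab}$, we exchange the positions of blocks $a$ and $b$. By induction on the layers, these two blocks occupy the adjacent positions $b-a$ and $b-a+1$ when $G_{ab}$ is due. Indeed, both have moved down once for each of the blocks $1,\dots,a-1$, and block $a$ has moved up once for each of the blocks $a+1,\dots,b-1$. So what we have to apply is a conjugate of $G_{ab}$ which lies in $SU(E_{b-a}\oplus E_{b-a+1})$ and has the same distance from $\one$. At the end we undo all the exchanges in reverse order.

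Within a layer, the numbers $b-a$ are distinct and have the same parity, so the stars involved are disjoint. Trajectories of lengths $\ell_1,\ell_2,\dots$ on disjoint stars can be run simultaneously at constant speeds, with total length $(\sum_k\ell_k^2)^{1/2}$. By Proposition \ref{star}, Lemma \ref{givens} and Jensen's inequality, the mean cost of the rotations in one layer is at most
\[
C\Big(\sum_{c=1}^qD^{3/2}(D/c)^{1/2}\Big)^{1/2}\le CDq^{1/4}.
\]
The exchanges of one layer, performed simultaneously, cost at most $\frac\pi2\sqrt n$. The final block diagonal matrix is a product of one element from each $SU(E_c\oplus E_{c+1})$, so it costs at most $CqD$. Thus $\EE L(R)\le C(Dq^{5/4}+q\sqrt n)$, and Lemma \ref{average} applies.
\end{proof}

\subsection{The remaining cases and the solution of the Problem}

For many controls we use a block version of the synthesis in \cite{IKV}.

\begin{proposition}\label{many}
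If $4n\le m\le n^2-1$, there is a driftless system with at most $m$ controls and $T(\Sigma)\le Cn^{3/2}m^{-1/2}$.
\end{proposition}

\begin{proof}
Let $p=\lfloor m/(2n)\rfloor\ge2$, and let $H$ be the span of the first $p$ levels. As the span of the couplings take $\mathfrak{su}(H)$ together with all transitions between $H$ and $H^\perp$. Its dimension is at most $2pn\le m$. Every element of $SU(H)$ costs at most $2\pi\sqrt p$.

Let $M\supseteq H$ be a subspace. Any subspace of $M$ of dimension at most $p$ can be moved into $H$ by an element of $SU(M)$ of cost at most $\pi\sqrt{p/2}$. To see this, enlarge it to dimension $p$ and rotate through its principal angles with $H$.

Let $G\in SU(M)$, and let $N\subseteq M\cap H^\perp$ have dimension at most $p-1$. Choose rotations $W_1,W_2$ as above with $W_1GN\subseteq H$ and $W_2N\subseteq H$. Since $\dim N<p$, there is $K\in SU(H)$ such that $KW_1G=W_2$ on $N$. Then $W_2^{-1}KW_1G\in SU(M\cap N^\perp)$. Starting from $M=\mathbb C^n$, at most $Cn/p$ such steps reduce $G$ to an element of $SU(H)$. The total cost is at most $Cn/\sqrt p$.
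\end{proof}

A strong drift allows one control to address many transitions at different frequencies. The next statement is proved in the Appendix.

\begin{proposition}\label{drift}
If $1\le m<n$, there is a system with $m$ controls and $T(\Sigma)\le Cn^{3/2}m^{-1/2}$. Its drift is diagonal, and its couplings belong to the space $\mathcal P$ of the star on all $n$ levels.
\end{proposition}

\begin{theorem}\label{main}
For all $n$ larger than an absolute constant,
\begin{align*}
T_{\rm all}(n,m)&\asymp n^{3/2}m^{-1/2} &&\text{for } 1\le m\le n^2-1,\\
T_0(n,m)&\asymp n^{3/2}m^{-1/2} &&\text{for } n\le m\le n^2-1,\\
T_0(n,m)&\asymp n^{7/4}m^{-3/4} &&\text{for } n^{1/3}\le m\le n,\\
T_{\rm diag}(n,d)&\asymp n^{5/4}d^{-1/4} &&\text{for } n^{1/3}\le d<n .
\end{align*}
The last three orders are attained with $A=0$.
\end{theorem}

\begin{proof}
The lower bounds follow from the first inequality in (\ref{lb2}). We use $\kappa\le n$ in the first two lines, $\kappa=\Delta\le m$ in the third, and $\kappa\le d$ together with $m\le6n$ in the fourth.

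For the upper bounds, note that adding couplings cannot increase $T(\Sigma)$. When $m\ge n^{1/3}$, the second term in Proposition \ref{serial} is at most the first. The same holds in Proposition \ref{parallel} when $d\ge n^{1/3}$. This proves the third and fourth lines. The second line follows from Proposition \ref{many} for $m\ge4n$, and from the third line at $m=n$ for $n\le m<4n$. The first line follows from the second and from Proposition \ref{drift}.
\end{proof}

\section{Conclusions}\label{sec:concl}

For large $n$, the system of \cite{ADS} leaves little room for improvement. With $2(n-1)$ controls, no choice of drift and couplings gains a factor of six in the worst case. A diagram with $O(n)$ transitions can match its order only if some level is coupled to a fixed fraction of all the others. Moreover, by (\ref{Delta}) and (\ref{lb2}), a system with removable drift needs a number of controls at least proportional to $n$ in order to achieve the order $n^{3/2}m^{-1/2}$. The star therefore has, up to a constant, the fewest controls with which this is possible.

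\begin{example}
Suppose that only $m=\lfloor\sqrt n\rfloor$ controls are available. If the couplings lie in $\mathcal P$ and the drift is diagonal, one can compare with the full $K$-$P$ system, as suggested in \cite{ADS}. By Proposition \ref{star}, this comparison never gives a lower bound larger than $\pi(n+1)$. Theorem \ref{lower} gives the order $n^{5/4}$, and Proposition \ref{drift} attains it within the same class. If there is no drift and the couplings are arbitrary, the best order is $n^{11/8}$. If instead we keep up to $3n$ separately controlled transitions, but allow only $\sqrt n$ of them at each level, the best order is $n^{9/8}$.
\end{example}

By (\ref{lb}), the orders in Theorem \ref{main} do not change if one only asks to reach half of the targets, up to a global phase, with a fixed positive fidelity. They do depend on the normalization in (\ref{sys}), which measures the control Hamiltonian in the Hilbert--Schmidt norm.

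Some questions remain open. For $m<n^{1/3}$ or $d<n^{1/3}$ the lower bound still holds, but moving the blocks dominates the cost of our constructions, and we have not determined the order of $T_0$ or $T_{\rm diag}$. The drift in Proposition \ref{drift} is very large. Theorem \ref{lower} only shows that $m+\Omega$ must be at least of order $n$ for that time to be achieved, and we do not know whether this is enough. Finally, the factor six in Corollary \ref{six} is not claimed to be optimal.

\appendix
\section*{APPENDIX}
\section{Proof of Proposition \ref{drift}}

Partition $\{2,\dots,n\}$ into $m$ nonempty sets $I_j$ of size at most $r:=\lceil(n-1)/m\rceil\le2n/m$. Let
\[
B_j:=\frac1{\sqrt{2|I_j|}}\sum_{k\in I_j}(e_ke_1^\dagger-e_1e_k^\dagger),
\]
and let $A$ be the traceless part of $i\omega\diag(0,2^2,2^3,\dots,2^n)$, with $\omega$ to be chosen large. Write the elements of $\mathcal P$ as $P(z)=2^{-1/2}\sum_{k\ge2}(z_ke_ke_1^\dagger-\bar z_ke_1e_k^\dagger)$, so that $\|P(z)\|=|z|$.

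Consider controls $u_j(t)=|I_j|^{1/2}\varphi_j(\omega t)$, where $\varphi_j$ is real, bounded and $2\pi$-periodic, with Fourier coefficients
\begin{equation}\label{fourier}
\hat\varphi_j(2^k)=z_k\qquad\text{for }k\in I_j .
\end{equation}
In the equation for $U=e^{-At}X$, the coefficient $\sum_ju_je^{-At}B_je^{At}$ is then bounded and $2\pi/\omega$-periodic, with mean $P(z)$. Integration by parts shows that its propagator over an interval of fixed length $t$ is $e^{tP(z)}+O(1/\omega)$. For fixed $n$, the error is uniform over bounded families of $\varphi_j$.

\medskip\noindent{\bf The pointwise bound.}
We use the classical duality argument for lacunary series \cite{Zyg}. Norms of functions refer to the normalized measure on the circle. Let $f(s)=\sum_{k\in I_j}c_ke^{i2^ks}$ and $g=\operatorname{Re}f$. The equation $2^a+2^b=2^{a'}+2^{b'}$ has only the trivial solutions, so $\|g\|_{L^4}^4\le\|f\|_{L^4}^4\le2|c|^4$. Also $\|g\|_{L^2}^2=|c|^2/2$. H\"older's inequality $\|g\|_{L^2}^6\le\|g\|_{L^1}^2\|g\|_{L^4}^4$ gives $|c|\le4\|g\|_{L^1}$.

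By the Hahn--Banach theorem, the functional $g\mapsto\operatorname{Re}\sum_kc_k\bar z_k$ is therefore represented by a real function $\varphi_j$ with $\|\varphi_j\|_{L^\infty}^2\le16\sum_{k\in I_j}|z_k|^2$. This function satisfies (\ref{fourier}). The resulting control has $|u(t)|^2\le16r|z|^2$, so it is admissible whenever $|z|\le1/(4\sqrt r)$.

Now take a trajectory of the star, slow it down by the factor $4\sqrt r$, and approximate its control by a piecewise constant one. Put $T_1:=4\pi\sqrt r\,(n+1)$. By Proposition \ref{star}, every element of $SU(n)$ can be approximated to any given accuracy, for all large $\omega$, by a propagator of the equation for $U$ over $[1,1+T_1]$.

\medskip\noindent{\bf Exact controllability.}
Let $\nu=n^2-1$. The space $\mathcal P$ generates $\mathfrak{su}(n)$. The proof of the Chow--Rashevskii theorem \cite{AS} then provides $P_1,\dots,P_\nu\in\mathcal P$ such that $\Phi(s):=e^{s_\nu P_\nu}\cdots e^{s_1P_1}$ has invertible differential at some point. By analyticity, there are such points arbitrarily close to $0$. Take a small closed ball $\mathcal B$ around one of them, on which $\Phi$ is an embedding.

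Approximate the $\nu$ factors on consecutive intervals of length $1/\nu$, this time with the linear choice $\varphi_j(x)=2\operatorname{Re}\sum_{k\in I_j}z_ke^{i2^kx}$. These controls are admissible if $\mathcal B$ is close enough to $0$. We obtain continuous maps $\Phi_\omega:\mathcal B\to\mathcal U(1)$ which converge uniformly to $\Phi$. By the stability of the Brouwer degree, their images contain a fixed open ball $\mathcal O\subset SU(n)$ for all large $\omega$. Let $2\delta$ be its radius in the norm $\|\cdot\|$.

Choose a finite $\delta$-net of $SU(n)$. For large $\omega$, each of its points is at distance less than $\delta$ from a propagator over $[1,1+T_1]$. The left translates of $\mathcal O$ by these propagators cover $SU(n)$. Hence $\mathcal U(1+T_1)=SU(n)$, and (\ref{sys}) also reaches every target at time $1+T_1\le Cn^{3/2}m^{-1/2}$. \qed

\end{document}
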